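# Phase transitions in the number of knots for quantile partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile partially linear single-index model is commonly fitted by minimizing the check loss jointly over the index, the linear coefficients and a spline for the link. The limit theorems known to us allow fewer than $n^{1/4}$ knots. We determine the limit laws of the global minimizer when the number $K$ of equally spaced knots lies between order $n^{1/5}$ and $n^{1/2-\alpha}$, for any $\alpha>0$. We assume a fixed number of bounded covariates, bounded coefficients, a smooth nonconstant link, regular densities, and an index density bounded away from zero on the knot interval. The classical normal limit holds if and only if $K=o(n^{1/3})$. Beyond this threshold the variance is first inflated and the root-$n$ rate is then lost. At $K\asymp n^{2/5}$ the limit is the maximizer of a Gaussian field with parabolic drift and is not normal. For larger $K$ normality returns, with a different rate and covariance. We also find how much the fitted parameters reduce the check loss in each regime. When the errors are integrable and some index variable is irrelevant, subset selection by the Schwarz criterion is consistent if and only if $K^3=o(n\ln n)$. A corrected criterion is consistent throughout the range.

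*Keywords:* Check loss, Gaussian random field, model complexity, phase transition, polynomial splines, Schwarz criterion.

## 1. Introduction

This paper starts from a question raised by an analysis of the Boston housing data. Zhang, Lian and Yu [23] modeled conditional quantiles by $g(\mathbf X^\top\boldsymbol\gamma)+\mathbf Z^\top\boldsymbol\beta$, estimated $g$ by a spline, and obtained a smaller check loss than an additive model at most quantile levels. They noted that such a comparison ignores model complexity, for which semiparametric quantile regression has little theory. It is tempting to count the spline coefficients and add one for each free component of $\boldsymbol\gamma$ and $\boldsymbol\beta$. But a change of index reorders the observations along the spline, and so gives the spline new noise to fit. We ask when this effect matters, and what the estimator does once it matters.

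Partially linear single-index models were developed for mean regression by Carroll et al. [1] and Yu and Ruppert [22]. Single-index quantile regression was studied with local methods by Wu et al. [21] and Kong and Xia [13]. The theory for splines keeps the number of knots $K$ small. For least squares, Wang and Yang [20] take $K=o(n^{1/5})$. For the check loss, Ma and He [14] work with $K=o(n^{1/4})$, and [23] obtains normality of a local minimizer under conditions that include $K^4\ln n/n\to0$. These results do not say whether the restrictions belong to the estimator or to the proofs.

Our contributions hold under the conditions of Section 2.2, for $K$ between order $n^{1/5}$ and $n^{1/2-\alpha}$:

(i) we find the limit laws of the global minimizer, and with them the exact range of validity of the classical theory;

(ii) we find the reduction of the check loss that is due to fitting $(\boldsymbol\gamma,\boldsymbol\beta)$;

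(iii) we determine when the Schwarz criterion selects variables consistently, and correct it when it does not.

The table summarizes the first two, with $\Lambda_n=K^{5/2}/n$.

| Number of knots | Order of $\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0$ | Limit law | Order of loss reduction |
|---|---|---|---|
| $K\ll n^{1/3}$ | $n^{-1/2}$ | classical normal | $1$ |
| $K\asymp n^{1/3}$ | $n^{-1/2}$ | normal, larger variance | $1$ |
| $n^{1/3}\ll K\ll n^{2/5}$ | $K^{3/2}/n$ | normal | $K^3/n$ |
| $K\asymp n^{2/5}$ | $1/K$ | not normal | $K^{1/2}$ |
| $K\gg n^{2/5}$ | $n^{-1/2}(K/\ln\Lambda_n)^{1/4}$ | normal | $(K\ln\Lambda_n)^{1/2}$ |

The first transition has precedents. A degenerate $U$-statistic enters the limiting variance in the small bandwidth theory of Cattaneo, Crump and Jansson [2], in partially linear models with many regressors [4], and under many weak moment conditions [16]. Here that statistic depends on the index and oscillates on the scale $1/K$, which causes the second transition. The limiting problem in the last row is known from Burgers turbulence [9, 15].

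The main difficulty is that the check loss is not smooth. Uniform Bahadur representations, such as those of Cattaneo, Feng and Shigida [3], control the fit on each knot interval. The error of the usual quadratic approximation to the loss is about $(K/n)^{1/4}$ on each interval. Added over the intervals, it exceeds the effects in the table at both transitions. We obtain the necessary cancellation by conditioning on the signs of the errors. The signs determine the linearized fit and leave the magnitudes independent.

We do not treat $K\ge n^{1/2}$, growing dimension, constant links, or index densities that vanish at the boundary. Our complexity results concern the in-sample loss, which information criteria use, and not the out-of-sample loss.

Section 2 defines the estimator and gives its limit laws. Section 3 treats model complexity and variable selection. Section 4 works out an example. The proofs are in the Appendix.

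## 2. Quantile partially linear single-index models

### 2.1. Estimation

We observe $n$ independent copies of $(Y,\mathbf X,\mathbf Z)$, where

$$Y=g(\mathbf X^\top\boldsymbol\gamma_0)+\mathbf Z^\top\boldsymbol\beta_0+e,\qquad \Pr(e\le0\mid\mathbf X,\mathbf Z)=\tau\in(0,1).$$

The dimensions $q\ge2$ of $\mathbf X$ and $p$ of $\mathbf Z$ are fixed, and $\boldsymbol\gamma_0$ is a unit vector with positive first component. We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the other usual vector norms.

Let $\mathbf B=(B_1,\dots,B_{K+s-1})^\top$ be the B-splines of order $s$ on $[0,1]$ with knots $j/K$, normalized to sum to one. The true index will have range $[0,1]$, but a trial index can leave this interval. We extend the basis by reflection, so that $\mathbf B(y)=\mathbf B(-y)=\mathbf B(y+2)$.

With $\rho_\tau(t)=t\{\tau-\mathbf 1(t<0)\}$, the criterion of [23] is

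$$L_n(\boldsymbol\gamma,\boldsymbol\beta,\boldsymbol\delta)=\sum_{i=1}^n\rho_\tau\{Y_i-\mathbf B(\mathbf X_i^\top\boldsymbol\gamma)^\top\boldsymbol\delta-\mathbf Z_i^\top\boldsymbol\beta\}.\tag{1}$$

Let $(\widehat{\boldsymbol\gamma},\widehat{\boldsymbol\beta},\widehat{\boldsymbol\delta})$ be any global minimizer subject to $|\boldsymbol\gamma|=1$, $\gamma_1\ge0$ and $|\boldsymbol\beta|_\infty,|\boldsymbol\delta|_\infty\le M$. Here $M$ is a constant larger than $|\boldsymbol\beta_0|_\infty$ and $\sup|g|$.

Let the columns of $\boldsymbol\Gamma$ be an orthonormal basis of $\boldsymbol\gamma_0^\perp$. Put $U=\mathbf X^\top\boldsymbol\gamma_0$ and $\mathbf V=\boldsymbol\Gamma^\top\mathbf X$. We use the coordinates

$$\boldsymbol\xi=(\boldsymbol\theta^\top,\mathbf b^\top)^\top,\qquad\boldsymbol\theta=\boldsymbol\Gamma^\top\boldsymbol\gamma,\qquad\mathbf b=\boldsymbol\beta-\boldsymbol\beta_0 .$$

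Near the truth, $\boldsymbol\gamma-\boldsymbol\gamma_0=\boldsymbol\Gamma\boldsymbol\theta+O(|\boldsymbol\theta|^2)$.

### 2.2. Large-sample properties

The following conditions are assumed in all our results.

(A1) $\mathbf X$ and $\mathbf Z$ are bounded, and $\mathrm E\{\mathrm{cov}(\mathbf Z\mid\mathbf X)\}$ is positive definite.

(A2) The conditional density $f(t\mid\mathbf X,\mathbf Z)$ of $e$ is bounded, and is Lipschitz in $t$ near zero, uniformly in the covariates. The variable $f=f(0\mid\mathbf X,\mathbf Z)$ is bounded away from zero.

(A3) The link $g$ is not constant on $[0,1]$ and has a Lipschitz derivative.

(A4) $(U,\mathbf V)$ has a bounded density $\pi(u,\mathbf v)$ that vanishes for $u\notin[0,1]$. It is bounded away from zero on $[0,1]\times\{|\mathbf v|\le c_0\}$ for some $c_0>0$. The functions $\pi$, $\pi\,\mathrm E(f\mid u,\mathbf v)$ and $\pi\,\mathrm E(f\mathbf Z\mid u,\mathbf v)$ are Lipschitz in $u\in[0,1]$, uniformly in $\mathbf v$.

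(A5) $s\ge3$, and $c_0n^{1/5}\le K\le n^{1/2-\alpha}$ for some $\alpha>0$.

Condition (A4) gives the well-conditioned spline design on which the existing theory also rests. The errors may be heteroscedastic and need no moments.

Put $\sigma^2=\tau(1-\tau)$ and $\bar f(u)=\mathrm E(f\mid U=u)$. The classical theory uses

$$\mathbf T^0=\begin{pmatrix}g'(U)\mathbf V\\ \mathbf Z\end{pmatrix},\qquad\boldsymbol\mu(u)=\frac{\mathrm E(f\mathbf T^0\mid U=u)}{\bar f(u)},\qquad\mathbf T=\mathbf T^0-\boldsymbol\mu(U),$$

and the matrices $\boldsymbol\Phi=\mathrm E(f\mathbf T\mathbf T^\top)$ and $\boldsymbol\Sigma=\sigma^2\mathrm E(\mathbf T\mathbf T^\top)$. Both are positive definite: $\boldsymbol\xi^\top\mathbf T=0$ forces $\mathbf b=0$ by (A1), and then $\boldsymbol\theta=0$ by (A3) and (A4). Partition $\boldsymbol\Phi$ according to $(\boldsymbol\theta,\mathbf b)$ and set

$$\boldsymbol\Psi=\boldsymbol\Phi_{11}-\boldsymbol\Phi_{12}\boldsymbol\Phi_{22}^{-1}\boldsymbol\Phi_{21},\qquad\mathbf J=\begin{pmatrix}\mathbf I_{q-1}\\-\boldsymbol\Phi_{22}^{-1}\boldsymbol\Phi_{21}\end{pmatrix}.$$

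The new quantities depend on the spline space. Let $\kappa(y,y')$ be the kernel of the orthogonal projection of $L^2(\mathbb R)$ onto the splines of order $s$ with integer knots. It is symmetric and satisfies $\kappa(y+1,y'+1)=\kappa(y,y')$. The kernel and its first derivatives decay exponentially in $|y-y'|$. Write $\langle\kappa_1,\kappa_2\rangle=\int_0^1\int_{\mathbb R}\kappa_1\kappa_2\,dy'dy$, and let

$$c_s=\langle\partial_1\kappa,\partial_1\kappa\rangle,\qquad c_s'=\langle\partial_1\kappa,\partial_2\kappa\rangle .$$

Under $\mathrm E_u$, let $\mathbf V$ and $\mathbf V'$ be independent, each with the law of $\mathbf V$ given $U=u$. For $\mathbf t\in\mathbb R^{q-1}$, define

$$R(\mathbf t)=\frac{\sigma^4}2\int_0^1\frac{\mathrm E_u\langle\kappa,\kappa(\cdot+\mathbf t^\top\mathbf V,\cdot+\mathbf t^\top\mathbf V')\rangle}{\bar f(u)^2}\,du,$$

$$\boldsymbol\Omega=\sigma^4\int_0^1\frac{c_s\mathrm E_u(\mathbf V\mathbf V^\top)+c_s'\,\mathrm E_u\mathbf V\,\mathrm E_u\mathbf V^\top}{\bar f(u)^2}\,du,\qquad\bar{\boldsymbol\Omega}=\mathrm{diag}(\boldsymbol\Omega,\mathbf 0_{p\times p}).$$

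Since $|c_s'|\le c_s$, the matrix $\boldsymbol\Omega$ is positive definite. Lemma 5 shows that $R$ is a covariance function and that $R(0)=(\sigma^4/2)\int_0^1\bar f^{-2}$. Let $G$ be a continuous centered stationary Gaussian field with covariance $R$. Finally, put

$$\lambda_n=K^3/n,\qquad\Lambda_n=K^{5/2}/n.$$

**Theorem 1.** *Assume (A1)–(A5). If $\Lambda_n\to0$ and $\lambda_n/(1+\lambda_n)\to w\in[0,1]$, then*

$$\Big(\frac n{1+\lambda_n}\Big)^{1/2}\widehat{\boldsymbol\xi}\rightsquigarrow\mathcal N\big[0,\ \boldsymbol\Phi^{-1}\{(1-w)\boldsymbol\Sigma+w\bar{\boldsymbol\Omega}\}\boldsymbol\Phi^{-1}\big].$$

For $w=0$ this is the limit in Theorem 2 of [23], written in our coordinates.

**Theorem 2.** *Assume (A1)–(A5). If $\Lambda_n\to\Lambda\in(0,\infty)$, then*

$$K\widehat{\boldsymbol\xi}\rightsquigarrow\mathbf J\mathbf t^*,\qquad\mathbf t^*=\arg\max_{\mathbf t}\{G(\mathbf t)-\mathbf t^\top\boldsymbol\Psi\mathbf t/(2\Lambda)\}.$$

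*The maximizer is almost surely unique. Its law has support $\mathbb R^{q-1}$ and satisfies $\Pr(|\mathbf t^*|>x)\le Ce^{-cx^4}$ for some $C,c>0$. In particular, it is not normal.*

**Theorem 3.** *Assume (A1)–(A5). If $\Lambda_n\to\infty$, then*

$$\Big\{\frac{(q-1)\,n^2\ln\Lambda_n}{R(0)\,K}\Big\}^{1/4}\widehat{\boldsymbol\xi}\rightsquigarrow\mathcal N(0,\ \mathbf J\boldsymbol\Psi^{-1}\mathbf J^\top).$$

The normal law in Theorem 3 describes the location of the deepest of many competing valleys of the loss. This is why its covariance does not have sandwich form.

Every sequence $K$ satisfying (A5) has a subsequence covered by one of the three theorems. This gives the exact range of the classical theory.

**Corollary.** *Under (A1)–(A5), $\sqrt n\,\widehat{\boldsymbol\xi}\rightsquigarrow\mathcal N(0,\boldsymbol\Phi^{-1}\boldsymbol\Sigma\boldsymbol\Phi^{-1})$ if and only if $K=o(n^{1/3})$. The estimator $\widehat{\boldsymbol\gamma}$ is root-$n$ consistent if and only if $K=O(n^{1/3})$. The same is true of $\widehat{\boldsymbol\beta}$ when $\boldsymbol\Phi_{21}\ne0$.*

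## 3. Model complexity and variable selection

We measure the complexity of the parametric part by the reduction in check loss obtained by fitting it:

$$D_n=\min_{|\boldsymbol\delta|_\infty\le M}L_n(\boldsymbol\gamma_0,\boldsymbol\beta_0,\boldsymbol\delta)-L_n(\widehat{\boldsymbol\gamma},\widehat{\boldsymbol\beta},\widehat{\boldsymbol\delta}).$$

Counting parameters presumes that $D_n=O_p(1)$.

**Theorem 4.** *Assume (A1)–(A5).*

*(i) In the setting of Theorem 1, $D_n/(1+\lambda_n)\rightsquigarrow\mathbf N^\top\boldsymbol\Phi^{-1}\mathbf N/2$, where $\mathbf N\sim\mathcal N\{0,(1-w)\boldsymbol\Sigma+w\bar{\boldsymbol\Omega}\}$.*

*(ii) In the setting of Theorem 2, $D_n/\sqrt K\rightsquigarrow\max_{\mathbf t}\{G(\mathbf t)-G(0)-\mathbf t^\top\boldsymbol\Psi\mathbf t/(2\Lambda)\}$.*

*(iii) In the setting of Theorem 3, $D_n/(K\ln\Lambda_n)^{1/2}\to\{(q-1)R(0)\}^{1/2}$ in probability.*

In the last regime, complexity is not additive over variables. It grows like the square root of the number of free index coefficients.

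Let $\mathcal S$ range over the sets of covariates that contain $X_1$. Let $\widehat L(\mathcal S)$ be the minimum of (1) when the coefficients outside $\mathcal S$ are zero, the spline being refitted for each $\mathcal S$. Consider

$$\mathrm{IC}(\mathcal S)=\ln\widehat L(\mathcal S)+\nu_n|\mathcal S|/(2n).$$

The Schwarz criterion has $\nu_n=\ln n$. We call the criterion consistent if, with probability tending to one, its only minimizer is the set $\mathcal S_0$ of covariates with nonzero coefficients.

**Theorem 5.** *Assume (A1)–(A5) and $\mathrm E|e|<\infty$.*

*(i) If some component of $\boldsymbol\gamma_0$ is zero, the Schwarz criterion is consistent if and only if $K^3=o(n\ln n)$.*

*(ii) The criterion with $\nu_n=\{1+\min(K^3/n,\sqrt K)\}\ln n$ is consistent.*

## 4. An illustration

Suppose that $U$, $\mathbf V$, $\mathbf Z$ and $e$ are independent, $U$ is uniform and $\mathrm E\mathbf V=0$. Then $\boldsymbol\Phi_{12}=0$, and $\boldsymbol\Phi_{11}$, $\boldsymbol\Sigma_{11}$ and $\boldsymbol\Omega$ are multiples of $\mathrm{cov}(\mathbf V)$. Theorem 1 multiplies the classical covariance of the index by

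$$1+\frac{c_s\,\tau(1-\tau)}{f^2\int_0^1g'^2}\cdot\frac{K^3}n.\tag{2}$$

Poisson summation for the Gram matrices of the B-splines and of their derivatives gives

$$c_s=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sum_{l\in\mathbb Z}(x+2\pi l)^{2-2s}}{\sum_{l\in\mathbb Z}(x+2\pi l)^{-2s}}\,dx\ge\frac{\pi^2}3 .$$

For median regression with standard normal errors and $\int_0^1g'^2=1$, the factor (2) exceeds $1+5K^3/n$. It is therefore above two at $n=500$ and $K=5$. This evaluates a limit formula and is not a finite-sample guarantee. It does suggest that the first transition can matter for ordinary numbers of knots when the data are noisy.

## Appendix: Technical proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$. We may assume that $\alpha\le1/10$. Put

$$r=\sqrt{K/n},\qquad m=n/K,\qquad a_n=1+\min(\lambda_n,\sqrt K),\qquad\mathcal B_n=\{\boldsymbol\xi:|\boldsymbol\xi|\le r\ln n\}.$$

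Then $Kr=nr^3=\lambda_n^{1/2}$ and $K^{-2}\le Cr$. The variables $\psi_i=\tau-\mathbf 1(e_i\le0)$ are i.i.d. with mean zero and variance $\sigma^2$, and are independent of the covariates.

Following [8], we write $A\prec A'$ if, for every $\epsilon>0$, the probability that $|A|>n^\epsilon A'$ for some value of the free parameters decays faster than every power of $n$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to the law of one observation. When a function has estimated coefficients, these are held fixed in its norms and expectations.

We use standard facts about B-splines [6].

- The $B_j$ are nonnegative and $CK$-Lipschitz, and $B_jB_k=0$ for $|j-k|\ge s$.
- On $[0,1]$, the support of $B_j$ has length at most $s/K$, and $B_j'$ is $CK^2$-Lipschitz.
- We have $\int_0^1(\mathbf B^\top\boldsymbol\delta)^2\asymp|\boldsymbol\delta|^2/K$ and $\sup|\mathbf B^\top\boldsymbol\delta|\asymp|\boldsymbol\delta|_\infty$.
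- A Lipschitz function is within $C/K$ of a spline whose coefficients are values of that function. Some spline is within $CK^{-2}$ of $g$ and has derivative within $C/K$ of $g'$.

Near $\boldsymbol\gamma_0$, the trial index is $U_\theta=(1-|\boldsymbol\theta|^2)^{1/2}U+\boldsymbol\theta^\top\mathbf V$. Write $\mathbf B_\theta=\mathbf B(U_\theta)$ and define

$$\Delta_{\xi,\delta}=\mathbf B_\theta^\top\boldsymbol\delta+\mathbf b^\top\mathbf Z-g(U),\qquad\mathbf H_\theta=\mathrm E(f\mathbf B_\theta\mathbf B_\theta^\top),\qquad\bar{\mathbf H}_\theta=\mathrm E(\mathbf B_\theta\mathbf B_\theta^\top).$$

Let $\Pi_\theta\varphi=\mathbf B_\theta^\top\mathbf H_\theta^{-1}\mathrm E(f\varphi\mathbf B_\theta)$ be the weighted projection onto splines in $U_\theta$. Put $d_\xi=(I-\Pi_\theta)\{\mathbf b^\top\mathbf Z-g(U)\}$. A subscript $i$ denotes evaluation at the $i$th observation.

**Lemma 1.** *The following hold for $|\boldsymbol\theta|\le c$.*

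*(a) The reflection of $U_\theta$ into $[0,1]$ has a density between $c$ and $C$. The eigenvalues of $\mathbf H_\theta$ and $\bar{\mathbf H}_\theta$ lie in $[c/K,C/K]$, and $|(\mathbf H_\theta^{-1})_{jk}|\le CKe^{-c|j-k|}$.*

*(b) Suppose that $\pi\,\mathrm E(\varphi\mid u,\mathbf v)$ is bounded by $A$ and is $A$-Lipschitz in $u\in[0,1]$. Then the density of the signed measure $\mathrm E\{\varphi\mathbf 1(U_\theta\in\cdot)\}$ is bounded by $CA$. At distance more than $C|\boldsymbol\theta|$ from $\{0,1\}$, it differs from the density for $\boldsymbol\theta=0$ by at most $CA|\boldsymbol\theta|$. The two measures are within $CA|\boldsymbol\theta|$ in total variation. In particular, the absolute entries of $\mathbf H_\theta-\mathbf H_0$, and of $\bar{\mathbf H}_\theta-\bar{\mathbf H}_0$, sum to at most $C|\boldsymbol\theta|$.*

*(c) We have $d_0=g_K(U)-g(U)$ for a spline $g_K=\mathbf B^\top\boldsymbol\delta_0$ with $|g_K-g|\le CK^{-2}$, $|g_K'-g'|\le C/K$ and $|\boldsymbol\delta_0|_\infty\le\sup|g|+o(1)$. Moreover,*

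$$d_\xi=d_0+\boldsymbol\xi^\top\mathbf T+\varepsilon_\xi,\qquad\|\varepsilon_\xi\|_\infty\le C|\boldsymbol\xi|,\qquad\|\varepsilon_\xi\|_1\le C|\boldsymbol\xi|(K^{-1}+|\boldsymbol\theta|).$$

*Proof.* Let $k_\theta=(1-|\boldsymbol\theta|^2)^{1/2}$ and $\bar\varphi=\pi\,\mathrm E(\varphi\mid u,\mathbf v)$. The density in (b) is

$$y\mapsto k_\theta^{-1}\int\bar\varphi\{(y-\boldsymbol\theta^\top\mathbf v)/k_\theta,\mathbf v\}\,d\mathbf v.$$

Since $\mathbf V$ is bounded and $\sum_{j,k}B_jB_k=1$, this proves (b).

For each $y\in[0,1]$, the first argument of $\bar\varphi$ lies in $[0,1]$ for a fixed fraction of the ball $|\mathbf v|\le c_0$. Taking $\varphi=1$ gives the density bounds in (a), and hence the eigenvalue bounds. The inverse of a positive definite band matrix with bounded bandwidth and condition number has exponentially decaying entries [7]. This completes (a).

With $\mathbf z=\mathrm E(f\varphi\mathbf B_\theta)$, part (a) yields

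$$\|\Pi_\theta\varphi\|_\infty\le CK|\mathbf z|_\infty\le C\|\varphi\|_\infty,\qquad\|\Pi_\theta\varphi\|_1\le C|\mathbf z|_1\le C\|\varphi\|_1.\tag{A.1}$$

The claims about $g_K(U)=\Pi_0g(U)$ follow from (A.1) and the spline facts.

The function $\boldsymbol\mu$ is Lipschitz by (A3) and (A4). Let $\boldsymbol\mu_K$ be a spline within $C/K$ of it, and define $\chi$ by

$$\mathbf b^\top\mathbf Z-g(U)+g_K(U_\theta)-\boldsymbol\xi^\top\boldsymbol\mu_K(U_\theta)=d_0+\boldsymbol\xi^\top\mathbf T+\chi .$$

Always $|\chi|\le C|\boldsymbol\xi|$. Unless $U$ is within $C|\boldsymbol\theta|$ of $\{0,1\}$, Taylor's formula gives $|\chi|\le C|\boldsymbol\xi|(K^{-1}+|\boldsymbol\theta|)$. Thus $\chi$ satisfies the two bounds claimed for $\varepsilon_\xi$. Now

$$\varepsilon_\xi=(I-\Pi_\theta)\chi-\Pi_\theta(\boldsymbol\xi^\top\mathbf T)-\Pi_\theta d_0 .$$

For $\varphi=\boldsymbol\xi^\top\mathbf T$ and for $\varphi=d_0$, the vector $\mathbf z$ vanishes when $\mathbf B_\theta$ is replaced by $\mathbf B_0$. By (b), $|\mathbf z|_1$ is therefore at most $C|\boldsymbol\xi||\boldsymbol\theta|$ and $C|\boldsymbol\theta|/K$, respectively. An application of (A.1) completes the proof. □

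**Lemma 2.** *Let a class of functions of one observation be bounded by $n^C$ and covered by $n^C$ brackets of $L^1$ width $n^{-3}$. Uniformly over the class,*

$$\sum_i\varphi_i-n\mathrm E\varphi\prec\|\varphi\|_\infty+\sqrt n\,\|\varphi\|_2+n^{-2}.$$

*Proof.* For each dyadic $A\in[n^{-2},2n^C]$, truncate the ends of the brackets at $\pm A$. Apply Bernstein's inequality to all truncated ends and take a union bound. For a given $\varphi$, use the least $A\ge\|\varphi\|_\infty$. The ends of its truncated bracket have second moments at most $2\|\varphi\|_2^2+4An^{-3}$, and means within $n^{-3}$ of $\mathrm E\varphi$. □

Each class to which we apply Lemma 2 is a union of $O(K)$ families with boundedly many parameters. The reason is that, where $B_j(U_\theta)\ne0$, the function $\Delta_{\xi,\delta}$ involves at most $2s-1$ spline coefficients. The members are Lipschitz in the parameters with polynomial constants, apart from factors $\mathbf 1(e\le\Delta_{\xi,\delta})$. These factors are bracketed using the bounded density of $e$.

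By Knight's identity [11],

$$\rho_\tau(e_i-t)-\rho_\tau(e_i)=-\psi_it+A_i(t),\qquad A_i(t)=\int_0^t\{\mathbf 1(e_i\le x)-\mathbf 1(e_i\le0)\}\,dx.$$

Let $L=L_n-\sum_i\rho_\tau(e_i)$. For $\boldsymbol\xi\in\mathcal B_n$, let $\widehat{\boldsymbol\delta}_\xi$ minimize $L(\boldsymbol\xi,\boldsymbol\delta)$ over $|\boldsymbol\delta|_\infty\le M$, and call the minimum $L^*(\boldsymbol\xi)$.

**Lemma 3.** *With probability at least $1-e^{-K}$, for large $n$, every admissible parameter satisfies*

$$L\ge cn(|\boldsymbol\gamma-\boldsymbol\gamma_0|^2+|\mathbf b|^2)-CK\ln n.\tag{A.2}$$

*On the same event, $\widehat{\boldsymbol\xi}\in\mathcal B_n$, $L^*(0)\le CK\ln n$, and $|\widehat{\boldsymbol\delta}_\xi-\boldsymbol\delta_0|\le Cn^{-\alpha}\ln n$ for all $\boldsymbol\xi\in\mathcal B_n$.*

*Proof.* Let $\Delta$ be the fitted minus the true quantile function. It is bounded, so (A2) gives $\mathrm EL\asymp n\|\Delta\|_2^2$. Each summand of $L$ is at most $|\Delta_i|$ in absolute value. Bernstein's inequality on a net of $\exp(CK\ln n)$ parameters gives, uniformly and with the stated probability,

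$$cn\|\Delta\|_2^2-CK\ln n\le L\le Cn\|\Delta\|_2^2+CK\ln n.\tag{A.3}$$

By (A1), $|\mathbf b|\le C\|\Delta\|_2$. Hence $\Delta_1(\mathbf x)=\mathbf B(\mathbf x^\top\boldsymbol\gamma)^\top\boldsymbol\delta-g(\mathbf x^\top\boldsymbol\gamma_0)$ satisfies $\|\Delta_1\|_2\le C\|\Delta\|_2$.

Fix a smooth $\varphi$, supported inside the cylinder of (A4), with $\int g'(\mathbf x^\top\boldsymbol\gamma_0)\varphi(\mathbf x)\,d\mathbf x\ne0$. The vector $\mathbf h=\boldsymbol\gamma_0-(\boldsymbol\gamma^\top\boldsymbol\gamma_0)\boldsymbol\gamma$ is orthogonal to $\boldsymbol\gamma$, and $\mathbf h^\top\boldsymbol\gamma_0=|\mathbf h|^2=|\boldsymbol\theta|^2$. Integration by parts gives

$$\int\Delta_1\,\mathbf h^\top\nabla\varphi\,d\mathbf x=|\boldsymbol\theta|^2\int g'(\mathbf x^\top\boldsymbol\gamma_0)\varphi\,d\mathbf x.$$

So $|\boldsymbol\theta|\le C\|\Delta\|_2$. Admissible indices stay away from $-\boldsymbol\gamma_0$, so $|\boldsymbol\gamma-\boldsymbol\gamma_0|\le C|\boldsymbol\theta|$. This proves (A.2).

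On $\mathcal B_n$ we have $\|\Delta_{\xi,\delta_0}\|_\infty\le C(|\boldsymbol\xi|+r)$. By (A.3), $L^*(0)\le CK\ln n$, and (A.2) then places $\widehat{\boldsymbol\xi}$ in $\mathcal B_n$. Comparing $\widehat{\boldsymbol\delta}_\xi$ with $\boldsymbol\delta_0$ in (A.3) gives $\|\mathbf B_\theta^\top(\widehat{\boldsymbol\delta}_\xi-\boldsymbol\delta_0)\|_2\le Cr\ln n$. The last claim follows from Lemma 1(a) and $\sqrt K\,r\le n^{-\alpha}$. □

For two observations, the second marked by a star, put $P_\theta=\mathbf B_\theta^\top\mathbf H_\theta^{-1}\mathbf B(U_\theta^*)$. Write $P_{\theta,ij}$ for its value at observations $i$ and $j$. Define

$$\boldsymbol\zeta_n=\frac1{\sqrt n}\sum_i\psi_i\mathbf T_i,\qquad G_n(\mathbf t)=\frac1{2n\sqrt K}\sum_{i\ne j}\psi_i\psi_jP_{t/K,ij}.$$

The next lemma is the central step.

**Lemma 4.** *Uniformly on $\mathcal B_n$,*

$$L^*(\boldsymbol\xi)-L^*(0)=\frac n2\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\xi-\sqrt n\,\boldsymbol\xi^\top\boldsymbol\zeta_n-\sqrt K\{G_n(K\boldsymbol\theta)-G_n(0)\}+\mathrm{Rem}(\boldsymbol\xi),$$

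*where $\mathrm{Rem}(\boldsymbol\xi)\prec n^{-\alpha/2}(a_n+n|\boldsymbol\xi|^2)$.*

*Proof.* Call a term negligible if it obeys the bound on $\mathrm{Rem}$. Put

$$\omega=\min\{1,\ n^{-\alpha}(1+\sqrt n\,|\boldsymbol\xi|)\}.$$

By (A5), $r\le\omega$, $\min(1,K|\boldsymbol\theta|)\le\omega$ and $|\boldsymbol\xi|\le Cr\omega\ln n$.

The quantity $(1+\lambda_n^{1/2})\omega^{1/2}$ is negligible. When $\lambda_n\le\sqrt K$, this follows from $\omega^{1/2}\le n^{-\alpha/2}(1+\sqrt n|\boldsymbol\xi|)$. Otherwise it follows from $\lambda_n^{1/2}\le n^{-\alpha}\sqrt K$.

*Step 1: a quadratic criterion.* Let

$$Q(\boldsymbol\xi,\boldsymbol\delta)=-\sum_i\psi_i\Delta_{\xi,\delta,i}+\frac n2\mathrm E(f\Delta_{\xi,\delta}^2),\qquad\mathbf S_\theta=\sum_i\psi_i\mathbf B_{\theta,i}.$$

Let $\widetilde{\boldsymbol\delta}_\xi$ minimize $Q(\boldsymbol\xi,\cdot)$. The corresponding function $\Delta_{\xi,\delta}$ is

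$$\widetilde\Delta_\xi=d_\xi+\mathbf B_\theta^\top(n\mathbf H_\theta)^{-1}\mathbf S_\theta,$$

and the minimum is

$$Q^*(\boldsymbol\xi)=-\sum_i\psi_id_{\xi,i}+\frac n2\mathrm E(fd_\xi^2)-\sqrt K\,G_n(K\boldsymbol\theta)-\frac1{2n}\sum_i\psi_i^2P_{\theta,ii}.$$

Insert the decomposition of Lemma 1(c). We have $\mathrm E(fd_0\mathbf T)=0$ and $\|\varepsilon_\xi\|_2\le Cn^{-1/10}|\boldsymbol\xi|$. Also

$$n|\mathrm E(fd_0\varepsilon_\xi)|\le CnK^{-2}|\boldsymbol\xi|(K^{-1}+|\boldsymbol\theta|)\le Cn^{-1/10}(1+n|\boldsymbol\xi|^2).$$

Lemma 2 bounds $\sum_i\psi_i\varepsilon_{\xi,i}$. So every term containing $\varepsilon_\xi$ is negligible.

Since $|P_\theta|\le CK$, Lemma 2 gives

$$\frac1n\sum_i\psi_i^2P_{\theta,ii}-\sigma^2\,\mathrm{tr}(\mathbf H_\theta^{-1}\bar{\mathbf H}_\theta)\prec K/\sqrt n.$$

By Lemma 1(a) and (b), this trace differs from its value at zero by at most $CK|\boldsymbol\theta|$. Both errors are negligible. Hence $Q^*(\boldsymbol\xi)-Q^*(0)$ has the asserted expansion.

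Write $L^*=Q^*+I_1+I_2$, where

$$I_1(\boldsymbol\xi)=\sum_iA_i(\widetilde\Delta_{\xi,i})-\frac n2\mathrm E(f\widetilde\Delta_\xi^2),\qquad I_2(\boldsymbol\xi)=L(\boldsymbol\xi,\widehat{\boldsymbol\delta}_\xi)-L(\boldsymbol\xi,\widetilde{\boldsymbol\delta}_\xi).$$

It remains to show that $I_k(\boldsymbol\xi)-I_k(0)$ is negligible for $k=1,2$.

*Step 2: the size of $\widetilde\Delta_\xi$.* We have $|\mathbf B_\theta-\mathbf B_0|_1\le C\omega$, and each component of $\mathbf B_\theta$ is nonzero with probability $O(1/K)$. Lemma 2 therefore gives

$$|\mathbf S_\theta|_\infty\prec\sqrt m,\qquad|\mathbf S_\theta-\mathbf S_0|_\infty\prec\omega\sqrt m .$$

The absolute row sums of $(n\mathbf H_\theta)^{-1}$ are $O(1/m)$, and those of $n(\mathbf H_\theta-\mathbf H_0)$ are $O(m\omega)$. Together with Lemma 1(c), this yields

$$\|\widetilde\Delta_\xi\|_\infty\prec r,\qquad\|\widetilde\Delta_\xi-\widetilde\Delta_0\|_\infty\prec r\omega,\qquad|\widetilde{\boldsymbol\delta}_\xi-\boldsymbol\delta_0|_\infty\prec r.\tag{A.4}$$

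*Step 3: cancellation in $I_1$.* Let $\mathcal G$ be generated by all covariates and all $\psi_i$. The function $\widetilde\Delta_\xi$ is $\mathcal G$-measurable. Given $\mathcal G$, the $e_i$ are independent with uniformly bounded densities. Put $\bar A_i(t)=\mathrm E\{A_i(t)\mid\mathcal G\}$. This function depends only on the $i$th observation, and $|\bar A_i'(t)|\le C|t|$. Decompose

$$I_1(\boldsymbol\xi)=\sum_i(A_i-\bar A_i)(\widetilde\Delta_{\xi,i})+\Big\{\sum_i\bar A_i(\widetilde\Delta_{\xi,i})-n\mathrm E\bar A(\widetilde\Delta_\xi)\Big\}+n\mathrm E\{A(\widetilde\Delta_\xi)-f\widetilde\Delta_\xi^2/2\}.$$

We bound the change in each term between $0$ and $\boldsymbol\xi$. Let $t=\max(\|\widetilde\Delta_\xi\|_\infty,\|\widetilde\Delta_0\|_\infty)\prec r$ and $t'=\|\widetilde\Delta_\xi-\widetilde\Delta_0\|_\infty\prec r\omega$.

The difference $A_i(\widetilde\Delta_{\xi,i})-A_i(\widetilde\Delta_{0,i})$ is bounded by $t'$ and vanishes unless $|e_i|\le t$. It is Lipschitz in $\boldsymbol\xi$ with a polynomial constant. Apply Bernstein's inequality conditionally on $\mathcal G$, over a polynomial net of $\mathcal B_n$. The change in the first term is

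$$\prec t'+t'\sqrt{nt}+n^{-1}\prec\omega(r+\lambda_n^{1/4}).$$

Since the B-splines sum to one, the change in the second term is the sum over $j$ of the centered empirical sums of

$$\bar A(\widetilde\Delta_\xi)B_j(U_\theta)-\bar A(\widetilde\Delta_0)B_j(U).$$

Each of these functions is bounded by $C(tt'+t^2\omega)$ and is nonzero with probability $O(1/K)$. By Lemma 2, the total is $\prec K\sqrt m\,r^2\omega=\lambda_n^{1/2}\omega$.

By (A2), the derivative of $\mathrm E\{A(x)\mid\mathbf X,\mathbf Z\}-fx^2/2$ is $O(x^2)$. So the third term changes by at most $Cnt^2t'\prec\lambda_n^{1/2}\omega$. All three changes are negligible.

*Step 4: the term $I_2$.* The right derivative of $L(\boldsymbol\xi,\boldsymbol\delta)$ in $\delta_j$ equals $\{n\mathbf H_\theta(\boldsymbol\delta-\widetilde{\boldsymbol\delta}_\xi)\}_j+W_j(\boldsymbol\xi,\boldsymbol\delta)$, where

$$W_j(\boldsymbol\xi,\boldsymbol\delta)=\sum_i\{\mathbf 1(e_i\le\Delta_{\xi,\delta,i})-\mathbf 1(e_i\le0)\}B_j(U_{\theta,i})-n\mathrm E\{f\Delta_{\xi,\delta}B_j(U_\theta)\}.$$

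Now let $t$ bound $\|\Delta_{\xi,\delta}\|_\infty$. A summand has second moment $O(t/K)$, and $\mathrm EW_j=O(mt^2)$. By Lemma 2,

$$W_j(\boldsymbol\xi,\boldsymbol\delta)\prec1+\sqrt{mt}+mt^2.\tag{A.5}$$

If $t$ also bounds $\|\Delta_{0,\delta'}\|_\infty$ and $t'=\|\Delta_{\xi,\delta}-\Delta_{0,\delta'}\|_\infty$, the same calculation gives

$$W_j(\boldsymbol\xi,\boldsymbol\delta)-W_j(0,\boldsymbol\delta')\prec1+\sqrt{m(t'+\omega^2t)}+m(tt'+\omega t^2).\tag{A.6}$$

Let $\mathbf z_\xi=\widehat{\boldsymbol\delta}_\xi-\widetilde{\boldsymbol\delta}_\xi$. By Lemma 3 and (A.4), $|\mathbf z_\xi|_\infty\prec n^{-\alpha}$, and $\widehat{\boldsymbol\delta}_\xi$ lies in the interior of the constraint set. It is thus an unconstrained minimizer of a convex function. The right derivative in $\delta_j$ is nonnegative there, and is nonpositive after any decrease of $\delta_j$. Hence (A.5), with $t\prec r+|\mathbf z_\xi|_\infty$, also bounds $|n\mathbf H_\theta\mathbf z_\xi|_\infty$. It follows that

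$$|\mathbf z_\xi|_\infty\prec r^{3/2}+r|\mathbf z_\xi|_\infty^{1/2}+|\mathbf z_\xi|_\infty^2 .$$

The last term can be absorbed on the left, and we obtain $|\mathbf z_\xi|_\infty\prec r^{3/2}$.

We have $I_2(\boldsymbol\xi)=\min_{\mathbf z}F_\xi(\mathbf z)$, attained at $\mathbf z_\xi$, where

$$F_\xi(\mathbf z)=\frac n2\mathbf z^\top\mathbf H_\theta\mathbf z+\int_0^1\mathbf z^\top\mathbf W(\boldsymbol\xi,\widetilde{\boldsymbol\delta}_\xi+x\mathbf z)\,dx.$$

So $|I_2(\boldsymbol\xi)-I_2(0)|$ is at most the larger value of $|F_\xi(\mathbf z)-F_0(\mathbf z)|$ for $\mathbf z\in\{\mathbf z_\xi,\mathbf z_0\}$.

For these $\mathbf z$, Lemma 1(b) bounds the difference of the quadratic parts by $Cn|\mathbf z|_\infty^2|\boldsymbol\theta|\prec\lambda_n^{1/2}\omega$. For the integrals, (A.6) applies with $t\prec r$ and $t'\prec r\omega$. Their difference is

$$\prec Kr^{3/2}(\omega/r)^{1/2}=\lambda_n^{1/2}\omega^{1/2},$$

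which is negligible. □

For two observations put

$$\dot{\mathbf P}=\mathbf V\,\mathbf B'(U)^\top\mathbf H_0^{-1}\mathbf B(U^*)+\mathbf V^*\,\mathbf B(U)^\top\mathbf H_0^{-1}\mathbf B'(U^*),$$

and let $\boldsymbol\eta_n=(2nK^{3/2})^{-1}\sum_{i\ne j}\psi_i\psi_j\dot{\mathbf P}_{ij}$. This vector is uncorrelated with $\boldsymbol\zeta_n$.

**Lemma 5.** *In (a) and (b), let $|\mathbf t|,|\mathbf t'|\le Kr\ln n$.*

*(a) Uniformly, $\mathrm{cov}\{G_n(\mathbf t),G_n(\mathbf t')\}=R(\mathbf t-\mathbf t')+O(n^{-c})$. Also $\mathrm{cov}(\boldsymbol\eta_n)=\boldsymbol\Omega+O(n^{-c})$.*

*(b) For each $\ell\ge2$, $\mathrm E|G_n(\mathbf t)|^\ell\le C_\ell$ and $\mathrm E|G_n(\mathbf t)-G_n(\mathbf t')|^\ell\le C_\ell|\mathbf t-\mathbf t'|^\ell$. If $\mathbf t=\mathbf t_n\to0$, then $G_n(\mathbf t)-G_n(0)=\mathbf t^\top\boldsymbol\eta_n+o_p(|\mathbf t|)$.*

*(c) $R$ is a covariance function with $R(0)=(\sigma^4/2)\int_0^1\bar f^{-2}$. For $\mathbf t\ne0$, we have $R(\mathbf t)<R(0)$ and $|R(\mathbf t)|\le C/|\mathbf t|$. Near zero, $R(0)-R(\mathbf t)=\mathbf t^\top\boldsymbol\Omega\mathbf t/2+o(|\mathbf t|^2)$.*

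*Proof.* (a) Write $\boldsymbol\theta=\mathbf t/K$, and let $y,y^*$ be the reflected indices of two observations. Lemma 1(a) gives

$$|P_\theta|\le CKe^{-cK|y-y^*|}.\tag{A.7}$$

The same bound holds for $\dot{\mathbf P}/K$, with $\boldsymbol\theta=0$.

Let $h(u)=\bar f(u)\int\pi(u,\mathbf v)\,d\mathbf v$, and let $\mathbf A$ be the doubly infinite Gram matrix of the B-splines with integer knots. Take $j$ with $j/K$ at least $n^{-1/10}$ from $\{0,1\}$. By Lemma 1(b), for $k,l$ within $2\ln^2n$ of $j$,

$$K(\mathbf H_\theta)_{kl}=\mathbf A_{kl}\{h(j/K)+O(n^{-c})\}.$$

Truncate the $j$th column of $K\mathbf A^{-1}/h(j/K)$ at distance $\ln^2n$ from $j$. Multiplying it by $\mathbf H_\theta$ gives the $j$th unit vector, up to $O(n^{-c})$ in each entry. Hence

$$(\mathbf H_\theta^{-1})_{jk}=K(\mathbf A^{-1})_{jk}/h(j/K)+O(Kn^{-c}).$$

Both inverses decay exponentially. After decreasing $c$, the error is therefore $O(Kn^{-c}e^{-c|j-k|})$.

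We have $KU_\theta=KU+\mathbf t^\top\mathbf V+O(n^{-c})$, because $K|\boldsymbol\theta|^2\le n^{-2\alpha}\ln^2n$. Put

$$P_t^\circ=K\kappa(KU+\mathbf t^\top\mathbf V,\ KU^*+\mathbf t^\top\mathbf V^*)/h(U).$$

Given the first observation, $P_\theta$ and $P_t^\circ$ have second moments $O(K)$. So the event that $U$ is within $2n^{-1/10}$ of $\{0,1\}$ contributes $O(Kn^{-1/10})$ to their second moments. Therefore $\mathrm E(P_\theta-P_t^\circ)^2\le CKn^{-c}$.

Substituting $u^*=u+z/K$ shows that $K^{-1}\mathrm E(P_t^\circ P_{t'}^\circ)$ is the integral over $z,u,\mathbf v,\mathbf v^*$ of

$$\kappa(Ku+\mathbf t^\top\mathbf v,Ku+z+\mathbf t^\top\mathbf v^*)\,\kappa(Ku+\mathbf t'^\top\mathbf v,Ku+z+\mathbf t'^\top\mathbf v^*)\,\frac{\pi(u,\mathbf v)\pi(u+z/K,\mathbf v^*)}{h(u)^2}.$$

The range $|z|>C|\mathbf t|+\ln^2n$ contributes $O(n^{-1})$. Replacing $\pi(u+z/K,\mathbf v^*)$ by $\pi(u,\mathbf v^*)$ thus costs $O(n^{-c})$. The integral over $z$ of the two kernels is then a bounded function of $Ku$ with period one. Its mean is

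$$\langle\kappa,\kappa(\cdot+(\mathbf t-\mathbf t')^\top\mathbf v,\ \cdot+(\mathbf t-\mathbf t')^\top\mathbf v^*)\rangle.$$

The remaining factor is Lipschitz in $u$, so replacing the periodic function by its mean costs $O(1/K)$. The covariance in (a) equals $\sigma^4(1-1/n)\mathrm E(P_\theta P_{\theta'})/(2K)$, which proves the first claim.

The second claim follows in the same way, with $\dot{\mathbf P}/K$ approximated by $K(\mathbf V\partial_1\kappa+\mathbf V^*\partial_2\kappa)(KU,KU^*)/h(U)$.

(b) By the triangle inequality we may take $|\mathbf t-\mathbf t'|\le1$. The band matrix $\mathbf H_\theta-\mathbf H_{\theta'}$ has entries $O(|\mathbf t-\mathbf t'|/K)$. Hence $P_\theta-P_{\theta'}$ satisfies (A.7) with the extra factor $|\mathbf t-\mathbf t'|$.

By the Hanson–Wright inequality [18], a centered quadratic form in the $\psi_i$ has $L^\ell$ norm at most $C_\ell$ times the Frobenius norm of its matrix. For $G_n(\mathbf t)$, the squared Frobenius norm is at most $CKn^{-2}\sum_ln_l^2$, where $n_l$ counts the reflected indices in the $l$th knot interval. For the increment there is an extra factor $|\mathbf t-\mathbf t'|^2$. The $n_l$ are binomial with means $O(m)$, so the moment bounds follow.

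For the last claim, it suffices to prove that, for $|\mathbf t|\le1$,

$$\{\mathrm E(P_\theta-P_0-\boldsymbol\theta^\top\dot{\mathbf P})^2\}^{1/2}\le C\sqrt K\,|\mathbf t|\,(|\mathbf t|+K^{-1/2}).$$

Replacing $\mathbf H_\theta$ by $\mathbf H_0$ in $P_\theta$ costs at most $CK\|\mathbf H_\theta-\mathbf H_0\|_F\le C|\mathbf t|$ in $L^2$. If both indices are more than $C|\boldsymbol\theta|$ from $\{0,1\}$, the remaining Taylor error is at most $CK|\mathbf t|^2e^{-cK|U-U^*|}$. Otherwise it is at most $CK|\mathbf t|e^{-cK|U-U^*|}$, and these pairs contribute $O(|\mathbf t|)$ to the $L^2$ norm.

(c) The definition expresses $R(\mathbf t-\mathbf t')$ as an average of inner products of shifted kernels, so $R$ is a covariance function. Also

$$\langle\kappa,\kappa\rangle=\int_0^1\kappa(y,y)\,dy=\sum_k(\mathbf A^{-1})_{0k}\mathbf A_{k0}=1.$$

A shift $\kappa_1=\kappa(\cdot+x,\cdot+x')$ has the same norm, so $1-\langle\kappa,\kappa_1\rangle=\langle\kappa-\kappa_1,\kappa-\kappa_1\rangle/2$. Taylor's formula now gives the expansion at zero.

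If $x\ne x'$, then $\kappa_1\ne\kappa$, since iterating an equality would contradict the decay of $\kappa$. Finally, $|\langle\kappa,\kappa_1\rangle|\le Ce^{-c|x-x'|}$, and $\mathbf t^\top(\mathbf V-\mathbf V')$ has density at most $C/|\mathbf t|$ under $\mathrm E_u$. These facts give the remaining claims. □

The next proof uses the interpolation method of Chernozhukov, Chetverikov and Kato [5]. Koike [12] gives general results of this type for homogeneous sums.

**Lemma 6.** *Let $\mathbf F$ be either $(\boldsymbol\zeta_n,\boldsymbol\eta_n)$, or the values of $G_n$ at $n^C$ or fewer points with $|\mathbf t|\le Kr\ln n$. Let $\mathbf F^G$ be, respectively, $\mathcal N\{0,\mathrm{diag}(\boldsymbol\Sigma,\boldsymbol\Omega)\}$ or the values of $G$ at those points. If $\sum_{a,b}|\partial_{ab}\varphi|$ and $\sum_{a,b,c}|\partial_{abc}\varphi|$ are everywhere at most $A$, then*

$$|\mathrm E\varphi(\mathbf F)-\mathrm E\varphi(\mathbf F^G)|\le CAn^{-c}.$$

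*Proof.* Each component has the form $F_a=\boldsymbol\psi^\top\mathbf M_a\boldsymbol\psi+\mathbf l_a^\top\boldsymbol\psi$. Here $\mathbf M_a$ is symmetric with zero diagonal, $|\mathbf l_a|_\infty\le Cn^{-1/2}$, and both depend only on the covariates.

By (A.7) and the bound $n_l\prec m$, the rows of $\mathbf M_a$ have absolute sums $\prec K^{-1/2}$ and Euclidean norms $\prec n^{-1/2}$. Hence $\|\mathbf M_a\|_{\rm op}\prec K^{-1/2}$ and $\|\mathbf M_a\|_F\prec1$.

Put $x_{ai}=(\mathbf M_a\boldsymbol\psi+\mathbf l_a)_i$ and $y_{ai}=(2\mathbf M_a\boldsymbol\psi+\mathbf l_a)_i$. Neither involves $\psi_i$, and both are $\prec n^{-1/2}$ by Hoeffding's inequality. Moreover $F_a=\sum_i\psi_ix_{ai}$, and $F_a-\psi_iy_{ai}$ does not involve $\psi_i$.

Let $\Xi_{ab}=\sigma^2\sum_ix_{ai}y_{bi}$. The Hanson–Wright and Hoeffding inequalities give

$$\Xi_{ab}-2\sigma^4\,\mathrm{tr}(\mathbf M_a\mathbf M_b)-\sigma^2\mathbf l_a^\top\mathbf l_b\prec K^{-1/2}.$$

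The trace is a $U$-statistic with kernel bounded by $CK$, so its deviation from its mean is $\prec K/\sqrt n$. The deviation of $\mathbf l_a^\top\mathbf l_b$ is $\prec n^{-1/2}$. With Lemma 5(a), we obtain $\Xi_{ab}-C_{ab}\prec n^{-c}$, where $C_{ab}=\mathrm{cov}(F_a^G,F_b^G)$.

Take $\mathbf F^G$ independent of the data and put $\mathbf F_x=\sqrt x\,\mathbf F+\sqrt{1-x}\,\mathbf F^G$. Differentiate $\mathrm E\varphi(\mathbf F_x)$. Use Gaussian integration by parts for $\mathbf F^G$, and a Taylor expansion in $\psi_i$ for each term $\psi_ix_{ai}\partial_a\varphi(\mathbf F_x)$. This gives

$$\frac d{dx}\mathrm E\varphi(\mathbf F_x)=\frac12\sum_{a,b}\mathrm E\{(\Xi_{ab}-C_{ab})\partial_{ab}\varphi(\mathbf F_x)\}+O\Big(A\sum_i\mathrm E\max_a|x_{ai}|\max_by_{bi}^2\Big).$$

The variables $\Xi_{ab}$, $x_{ai}$ and $y_{ai}$ are polynomially bounded, so the bounds above carry over to expectations. The derivative is therefore $O(An^{-c})$. Integrate it over $[0,1]$. □

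We use the following classical facts [17, Sections 7 and 14]. Let $G_0$ be a continuous centered stationary Gaussian field on $\mathbb R^k$ with unit variance. Suppose that its correlation is less than one off the origin and is $o(1/\ln|\mathbf t|)$ at infinity. Suppose also that one minus the correlation is asymptotic at zero to a positive definite quadratic form. Then, for some $H>0$,

$$\Pr\Big(\max_{[0,1]^k}G_0>z\Big)\sim p(z):=Hz^{k-1}e^{-z^2/2}\qquad(z\to\infty),\tag{A.8}$$

$$\Pr\Big(\max_{[0,T]^k}G_0\le z_T\Big)\to e^{-x}\quad\text{if }T\to\infty\text{ and }T^kp(z_T)\to x\in(0,\infty).\tag{A.9}$$

By Lemma 5(c), these facts apply to $G_0=G/\sqrt{R(0)}$ with $k=q-1$. The next lemma is a version of the extremal limit in [9, 15].

**Lemma 7.** *Let $\Lambda_n\to\infty$ and put*

$$u_n=(k\ln\Lambda_n)^{1/2},\qquad\varrho_n^2=\sqrt{R(0)}\,\Lambda_n/u_n,\qquad\mathbb Y(\mathbf t)=G(\mathbf t)-\mathbf t^\top\boldsymbol\Psi\mathbf t/(2\Lambda_n).$$

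*Let $\mathcal T_n$ be centered balls whose radii divided by $\varrho_n$ tend to infinity, and let $\mathcal A$ be a bounded rectangle with nonempty interior. For some $z_n\sim u_n$, consider*

$$z_n\{R(0)^{-1/2}\sup\mathbb Y-z_n\},$$

*with the supremum taken first over $\varrho_n\mathcal A$ and then over $\mathcal T_n\setminus\varrho_n\mathcal A$. These two variables converge jointly to independent variables with distribution functions $\exp\{-\mathfrak m(\mathcal A)e^{-x}\}$ and $\exp\{-\mathfrak m(\mathcal A^c)e^{-x}\}$, where $\mathfrak m(d\mathbf y)=\exp(-\mathbf y^\top\boldsymbol\Psi\mathbf y/2)\,d\mathbf y$.*

*Proof.* Let $z_n$ be the large solution of $\varrho_n^kp(z_n)=1$. Then $z_n\sim u_n$. At $\mathbf t=\varrho_n\mathbf y$, the normalized process is

$$z_n\{G_0(\varrho_n\mathbf y)-z_n\}-(z_n/u_n)\,\mathbf y^\top\boldsymbol\Psi\mathbf y/2 .$$

By (A.9), the maximum of the first term over a cube of volume $v$ has limiting distribution function $\exp(-ve^{-x})$.

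Maxima over finitely many separated cubes are asymptotically independent. To see this, note that the covariances between different cubes are $O(1/\varrho_n)$. Replace each maximum of $G_0$ by $\ell^{-1}\ln\sum e^{\ell G_0}$ over a grid of $\varrho_n^C$ points, with $\ell=\ln^2\varrho_n$. The error is $o_p(1/z_n)$. By Gaussian interpolation, setting the covariances between cubes to zero changes the expectation of a smooth function of the normalized maxima by $O(\varrho_n^{-1}\ln^C\varrho_n)$.

By (A.8) and a union bound, the first term exceeds $x$ on a rectangle of volume $v$ with probability at most $C\{v+o(1)\}e^{-x/2}$. This holds uniformly in the position of the rectangle and in $x$ bounded below. Summing over unit cubes shows that the region $|\mathbf y|>y_0$ can be neglected as $y_0\to\infty$. Thin strips between cubes can be neglected for the same reason.

Cover the rest by small separated cubes, on each of which the quadratic is nearly constant. The limiting joint distribution function is a product over the cubes, and its exponent is a Riemann sum for $\mathfrak m$. Letting the strips and then the cubes shrink proves the lemma. □

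**Proof of Theorem 1.** We first bound the rate, assuming only that $\Lambda_n=O(1)$. Let $x_n=\{(1+\lambda_n)/n\}^{1/2}$, so that $x_n=o(r)$. Lemma 5(b) with $\ell>q$, together with Kolmogorov's chaining bound, gives

$$\mathrm E\sup_{|\mathbf t|\le\min(x,\,Kr\ln n)}|G_n(\mathbf t)-G_n(0)|\le Cx\qquad(x>0).$$

Consider the part of $\mathcal B_n$ where $2^jx_n<|\boldsymbol\xi|\le2^{j+1}x_n$, for $j\ge0$. There the quadratic term of Lemma 4 is at least $c4^j(1+\lambda_n)$. With probability tending to one, it absorbs the remainder for all $j$ at once. The two random terms have expected supremum at most $C2^j(1+\lambda_n)$. Since $L^*(\widehat{\boldsymbol\xi})\le L^*(0)$, Markov's inequality and summation over $j$ give $\widehat{\boldsymbol\xi}=O_p(x_n)$.

Now suppose that $\Lambda_n\to0$, so that $Kx_n\to0$. By Lemmas 4 and 5(b), for each fixed $\mathbf h=(\mathbf h_1^\top,\mathbf h_2^\top)^\top$,

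$$\frac{L^*(x_n\mathbf h)-L^*(0)}{1+\lambda_n}=\frac12\mathbf h^\top\boldsymbol\Phi\mathbf h-\frac{\mathbf h^\top\boldsymbol\zeta_n+\lambda_n^{1/2}\mathbf h_1^\top\boldsymbol\eta_n}{(1+\lambda_n)^{1/2}}+o_p(1).$$

The increment bounds of Lemma 5(b) make this uniform on compact sets. By Lemma 6, the process converges weakly to $\mathbf h^\top\boldsymbol\Phi\mathbf h/2-\mathbf h^\top\mathbf N$, with $\mathbf N$ as in Theorem 4. The argmax theorem [19, Theorem 3.2.2] gives $\widehat{\boldsymbol\xi}/x_n\rightsquigarrow\boldsymbol\Phi^{-1}\mathbf N$. □

**Proof of Theorem 2.** Here $x_n\asymp1/K$, so $K\widehat{\boldsymbol\xi}$ is tight by the preceding proof. Lemmas 4, 5(b) and 6 give weak convergence, uniformly on compact sets:

$$\frac{L^*(\mathbf h/K)-L^*(0)}{\sqrt K}\rightsquigarrow\frac{\mathbf h^\top\boldsymbol\Phi\mathbf h}{2\Lambda}-G(\mathbf h_1)+G(0).$$

For given $\mathbf h_1=\mathbf t$, the minimum is attained at $\mathbf h=\mathbf J\mathbf t$, and $\mathbf J^\top\boldsymbol\Phi\mathbf J=\boldsymbol\Psi$.

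Take a unit cube at large distance $x$ from the origin. By (A.8), the probability that $G(\mathbf t)-G(0)\ge\mathbf t^\top\boldsymbol\Psi\mathbf t/(2\Lambda)$ somewhere on it is at most $Ce^{-cx^4}$. Summing over cubes proves that a maximizer exists and gives the tail bound. A continuous Gaussian process whose increments have positive variance almost surely has at most one maximizer [10, Lemma 2.6]. The argmax theorem now gives the limit.

Finally, fix $\mathbf t_0$. By the Cameron–Martin theorem, the law of $G+AR(\cdot-\mathbf t_0)$ is equivalent to that of $G$ for each $A$. By Lemma 5(c), the maximizer for this shifted field tends to $\mathbf t_0$ almost surely as $A\to\infty$. So every neighborhood of $\mathbf t_0$ contains $\mathbf t^*$ with positive probability. □

**Proof of Theorem 3.** Lemma 5(b) and a polynomial net give $G_n\prec1$ on $|\mathbf t|\le Kr\ln n$. Also $|\boldsymbol\zeta_n|\prec1$. Lemma 4 then gives $n|\widehat{\boldsymbol\xi}|^2\prec\sqrt K$.

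Fix a small $c_1>0$, and put

$$\mathcal T_n=\{|\mathbf t|^2\le n^{c_1}\Lambda_n\},\qquad\mathbb Y_n(\mathbf t)=G_n(\mathbf t)-\mathbf t^\top\boldsymbol\Psi\mathbf t/(2\Lambda_n),\qquad\widehat{\mathbf t}=K\widehat{\boldsymbol\theta}.$$

With probability tending to one, $\widehat{\mathbf t}\in\mathcal T_n$ and

$$\frac{L^*(\boldsymbol\xi)-L^*(0)}{\sqrt K}=G_n(0)-\mathbb Y_n(K\boldsymbol\theta)+\frac n{2\sqrt K}(\boldsymbol\xi-\mathbf J\boldsymbol\theta)^\top\boldsymbol\Phi(\boldsymbol\xi-\mathbf J\boldsymbol\theta)+o(n^{-c_1}),\tag{A.10}$$

uniformly over $\boldsymbol\xi=\widehat{\boldsymbol\xi}$ and all $\boldsymbol\xi=\mathbf J\mathbf t/K$ with $\mathbf t\in\mathcal T_n$. Hence $\widehat{\mathbf t}$ maximizes $\mathbb Y_n$ over $\mathcal T_n$ to within $n^{-c_1}$. Also $|\widehat{\boldsymbol\xi}-\mathbf J\widehat{\boldsymbol\theta}|^2\le Cn^{-1-c_1}\sqrt K=o(\varrho_n^2/K^2)$.

For a rectangle $\mathcal A$ as in Lemma 7, let

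$$M_n=\sup_{\varrho_n\mathcal A}\mathbb Y_n-\sup_{\mathcal T_n\setminus\varrho_n\mathcal A}\mathbb Y_n,$$

and define $M_n^G$ in the same way from $\mathbb Y$. Replace the suprema by maxima over nets of mesh $n^{-10}$, which costs $o_p(n^{-1})$. Then replace each maximum by $\ell^{-1}\ln\sum e^{\ell(\cdot)}$ with $\ell=n^{2c_2}$, which costs $O(n^{-2c_2}\ln n)$.

Apply Lemma 6 to a smooth step function, of width $n^{-c_2}$, of the resulting difference. Its derivative sums are $O(n^{5c_2})$. For sufficiently small $c_2<c_1$, we obtain

$$\Pr(\widehat{\mathbf t}\in\varrho_n\mathcal A)\ge\Pr(M_n>n^{-c_1})-o(1)\ge\Pr(M_n^G>3n^{-c_2})-o(1).$$

Since $z_n=O(\sqrt{\ln n})$, Lemma 7 shows that the right side tends to $\mathfrak m(\mathcal A)/\mathfrak m(\mathbb R^k)$. Every open set is a countable disjoint union of half-open rectangles. The portmanteau theorem therefore gives $\widehat{\mathbf t}/\varrho_n\rightsquigarrow\mathcal N(0,\boldsymbol\Psi^{-1})$. The normalizing factor in the theorem is $K/\varrho_n$. □

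**Proof of Theorem 4.** With probability tending to one, $D_n=L^*(0)-L^*(\widehat{\boldsymbol\xi})$. Parts (i) and (ii) follow from the convergence of processes and the tightness of the minimizers shown in the proofs of Theorems 1 and 2.

For (iii), (A.10) gives $D_n/\sqrt K=\sup_{\mathcal T_n}\mathbb Y_n+O_p(1)$. The same smoothing argument and Lemma 7 show that this supremum is $\sqrt{R(0)}\,u_n\{1+o_p(1)\}$. □

**Proof of Theorem 5.** Let $\bar\rho=\mathrm E\rho_\tau(e)\in(0,\infty)$. By Lemma 3, $\widehat L(\mathcal S)/n\to\bar\rho$ in probability when $\mathcal S\supseteq\mathcal S_0$. If $\mathcal S$ omits a relevant variable, (A.2) gives $\widehat L(\mathcal S)/n\ge\bar\rho+c$ with probability tending to one. Both choices of $\nu_n$ are $o(n)$, so such sets are not selected.

A set $\mathcal S\supseteq\mathcal S_0$ restricts $\boldsymbol\theta$ and $\mathbf b$ to linear subspaces. Call their product $\mathcal E_{\mathcal S}$, and let $D_n(\mathcal S)$ be the corresponding loss reduction. The preceding proofs apply on each $\mathcal E_{\mathcal S}$. The limits hold jointly, since they are functionals of one process. Moreover,

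$$n\{\mathrm{IC}(\mathcal S)-\mathrm{IC}(\mathcal S_0)\}=\frac{\nu_n}2(|\mathcal S|-|\mathcal S_0|)-\frac{D_n(\mathcal S)-D_n(\mathcal S_0)}{\bar\rho+o_p(1)}.\tag{A.11}$$

We have $0\le D_n(\mathcal S)\le D_n$. Theorem 4, applied along subsequences, gives $D_n=O_p(a_n\sqrt{\ln n})$. This proves (ii). If $\lambda_n=o(\ln n)$, it gives $D_n=o_p(\ln n)$, which proves sufficiency in (i).

For necessity, pass to a subsequence on which $\lambda_n\ge c\ln n$ and $\Lambda_n$ converges in $[0,\infty]$. Let $\mathcal S$ add one irrelevant index variable to $\mathcal S_0$, and put $D'=D_n(\mathcal S)-D_n(\mathcal S_0)$.

If $\Lambda_n\to0$, then $D'/\lambda_n\rightsquigarrow(\mathbf h^\top\mathbf N)^2/2$ with $\mathbf N\sim\mathcal N(0,\bar{\boldsymbol\Omega})$. Here $\mathbf h\in\mathcal E_{\mathcal S}$ is a unit vector orthogonal to $\mathcal E_{\mathcal S_0}$ in the inner product given by $\boldsymbol\Phi$. Its $\boldsymbol\theta$-component is nonzero, since otherwise $\mathbf h\in\mathcal E_{\mathcal S_0}$. So the limit is a positive multiple of $\chi_1^2$.

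If $\Lambda_n\to\Lambda\in(0,\infty)$, the limit of $D'/\sqrt K$ is positive whenever the limiting minimizer for $\mathcal S$ lies outside $\mathcal E_{\mathcal S_0}$. This has positive probability, by the support statement of Theorem 2.

If $\Lambda_n\to\infty$, let $q_0$ be the number of relevant index variables. Then, in probability,

$$\frac{D'}{\{R(0)K\ln\Lambda_n\}^{1/2}}\to\sqrt{q_0}-\sqrt{q_0-1}>0.$$

When $q_0=1$, we use here that $D_n(\mathcal S_0)=o_p(\sqrt K)$, by Lemma 4 with $\boldsymbol\theta=0$.

In each case, (A.11) with $\nu_n=\ln n$ is negative with probability bounded away from zero. So the Schwarz criterion is not consistent. □
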